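# Agnostic Tomography of Thermal States and Their Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an agnostic tomography algorithm for Gibbs states of noncommuting local Hamiltonians, and for mixtures of $r$ such states. The interaction terms are known and have bounded size and degree, while their coefficients are unknown. We assume that the family has bounded susceptibility and an efficient Gibbs sampler. Both assumptions hold above a constant temperature on any bounded-degree graph, and at every constant temperature on a line.

Given copies of an arbitrary $n$-qubit state that has fidelity $\tau$ with some such mixture, the algorithm outputs a state of fidelity at least $\tau^2-\varepsilon$ in time $(nr/\varepsilon)^{O(\log(r/\varepsilon))}$. The output need not lie in the class. No lower bound on $\tau$ and no separation between the components is required. When $r$ and $r/\tau$ are fixed integers, we show that the guarantee $\tau^2$ cannot be improved with $2^{o(n)}$ copies.

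## 1 Introduction

Most quantum systems that one can measure are warm. The standard model of such a system is the Gibbs state of a local Hamiltonian, which compresses $4^n$ matrix entries into $O(n)$ coupling constants. The model is rarely exact. Couplings drift between runs, so an experiment produces a mixture of Gibbs states, and some runs fail to equilibrate at all.

Grewal, Iyer, Kretschmer, and Liang [1] introduced *agnostic tomography* for situations of this kind. The learner receives copies of an arbitrary state and must compete with the best approximation from a fixed class. They solved the problem for stabilizer product states in time $n^{O(\log(2/\tau))}/\varepsilon^2$, where $\tau$ is the best fidelity, and asked which other classes can be learned. They also suggested extending the definition to mixed classes through the Uhlmann fidelity, and motivated their own class by its connection to high-temperature Gibbs states.

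This paper carries out that extension for the Gibbs states themselves. As in [1], the algorithm runs in quasipolynomial time and applies even when the best fidelity is far below $1/2$.

### 1.1 Agnostic Tomography with a Thermal Ansatz

Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the fidelity. Fix constants $k$, $d$, $\chi$ and $0<\beta<\beta'$.

**Definition 1.1** (Regular thermal family). Let $E_1,\dots,E_m$ be known, distinct, non-identity Pauli strings on $n$ qubits. Each acts on at most $k$ qubits, and at most $d$ of them act on any one qubit. For $\theta\in\mathbb R^m$, put
$$H_\theta=\sum_a\theta_aE_a,\qquad \psi(\theta)=\log\operatorname{tr}e^{H_\theta},\qquad \sigma_\theta=e^{H_\theta-\psi(\theta)}.$$
The sign and the inverse temperature are absorbed into $\theta$. Let $\Theta=[-\beta,\beta]^m$. The family is *regular* if:

- **(A)** *Bounded susceptibility:* $\nabla^2\psi\preceq\chi I$ on $[-\beta',\beta']^m$.
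- **(B)** *Efficient sampling:* given $\theta\in\Theta$, one can prepare $\sigma_\theta$ to trace distance $\gamma$ in time $\mathrm{poly}(n,1/\gamma)$.

Let $\mathcal C_r$ be the set of mixtures of at most $r$ states $\sigma_\theta$ with $\theta\in\Theta$, and let $\mathsf{OPT}=\max_{\sigma\in\mathcal C_r}F(\rho,\sigma)$.

Informally, (A) says that the family stays away from phase transitions.

### 1.2 Our Results

**Theorem 1.2.** *For every regular thermal family there is a quantum algorithm with the following guarantee. Given $r\ge1$, $0<\varepsilon\le 1/2$, and copies of an arbitrary state $\rho$, with probability at least $1-\varepsilon$ it outputs a classical description of a state $\omega$ such that*
$$F(\rho,\omega)\ge\mathsf{OPT}^2-\varepsilon .$$
*It measures one copy of $\rho$ at a time and runs in time $(nr/\varepsilon)^{O(\log(r/\varepsilon))}$. The state $\omega$ can be prepared to trace distance $\gamma$ within this bound times $\mathrm{poly}(1/\gamma)$.*

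The time is polynomial in $n$ for fixed $r$ and $\varepsilon$, and quasipolynomial for polynomially many components. The infidelity of $\omega$ is at most twice the optimal infidelity, plus $\varepsilon$. If $\rho\in\mathcal C_r$, we obtain ordinary tomography of the mixture, with no condition on its weights or on the distances between its components.

**Corollary 1.3.** *The conclusion of Theorem 1.2 holds unconditionally (i) for any terms as in Definition 1.1, if $\beta$ is below a positive constant depending only on $k$ and $d$, and (ii) for every constant $\beta$, if each term lies within $k$ consecutive qubits of a chain.*

*Proof.* When all $|\theta_a|$ are below such a constant, $\nabla^2\psi$ lies between constant multiples of the identity [2], and $\sigma_\theta$ can be prepared in polynomial time [3].

On a chain at constant temperature, the covariance of $E_a$ and $E_b$ decays exponentially in their distance, uniformly in $n$ and without translation invariance [4, 5]. The Hessian of $\psi$ in direction $v$ is at most the variance of $\sum_av_aE_a$, by (9) below, so (A) follows. A polynomial-time sampler is given in [5]. ∎

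For a pure-state class one asks for fidelity $\mathsf{OPT}-\varepsilon$. Here the square is forced, even without interactions.

**Theorem 1.4.** *Take the terms $Z_1,\dots,Z_n$, any constant $\beta>0$, and fixed integers $1\le r\le L$. Put $\tau=r/L$. For every algorithm using $2^{o(n)}$ copies, there is an input with $\mathsf{OPT}\ge\tau$ on which its output satisfies $\mathbb E\sqrt{F(\rho,\omega)}\le\tau+o(1)$.*

The last stage of our algorithm needs neither locality nor regularity, and gives a separate result.

**Theorem 1.5.** *Suppose we are given $L$ Hamiltonians, each a sum of $\mathrm{poly}(n)$ Pauli strings with polynomially bounded coefficients, together with their log-partition functions. From copies of any $\rho$, in time $\mathrm{poly}(n,L,1/\varepsilon)$ and with probability $1-\varepsilon$, one can find a mixture $\omega$ of their Gibbs states such that $F(\rho,\omega)\ge F(\rho,\sigma)^2-\varepsilon$ for every such mixture $\sigma$.*

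### 1.3 Main Ideas

A learner for pure states can estimate the fidelity of each candidate and keep the best. For mixed states, estimating fidelity can take exponentially many copies. We therefore need a different certificate of success.

Consider probability distributions first. Hölder's inequality gives
$$F(p,q)^2\le F(p,w)\cdot\mathbb E_{x\sim p}\big[q(x)/w(x)\big].$$
So it suffices to find $w$ for which the last expectation is at most $1$ for every $q$ in the class. This is the optimality condition for the maximum-likelihood mixture [6], and it is linear in $p$.

We prove a quantum version of the inequality. The likelihood ratio is replaced by the symmetric logarithmic derivative
$$2\int_0^\infty e^{-s\omega}\sigma e^{-s\omega}\,ds. \tag{1}$$

There is no obvious efficient way to measure (1). The eigenvalues of a thermal state are exponentially small and spread over many scales, so the integral extends to exponentially large $s$. However, a state has at most $s/\Lambda$ eigenvalues above $\Lambda/s$. Capping those eigenvalues at time $s$ makes the evolution efficient to implement. The cap is a large perturbation in norm but has low rank, and we show that our inequality tolerates it. Matrix multiplicative weights then finds a suitable $\omega$ within any explicit linear family of purifications.

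It remains to find a small family containing every relevant Gibbs state. If $F(\rho,\sigma_\theta)\ge\tau$, then a $\tau/2$ fraction of the outcomes of a local measurement on $\rho$ can be viewed as outcomes from $\sigma_\theta$. List decoding these outcomes gives a *center* $\theta_0$ with $\|\theta-\theta_0\|^2=O(\log(2/\tau))$. We then show that $\sqrt{\sigma_\theta}$ is close to a linear combination of operators $U\sqrt{\sigma_{\theta_0}}$, where each $U$ is a product of logarithmically many time-evolved terms. Doing this for all components with $\tau\approx\varepsilon^2/r$ handles mixtures.

### 1.4 Related Work

Agnostic tomography algorithms are known for several pure-state classes, including stabilizer states [7] and product states [8, 9]. Our plan of finding coarse centers and expanding to low degree around them follows [8].

The closest work on mixed states is by Arulandu, Diakonikolas, Kane, and Li [10], who learn a mixed product state to trace distance $O(\eta\log(1/\eta))+\varepsilon$ when the optimum is $\eta$. They point to thermal states as a gap in the theory. We borrow their idea of feeding local measurement outcomes to a robust mean estimator. On product states the two results are incomparable: theirs is proper, fully polynomial, and allows pure factors, while ours also applies at low fidelity.

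Hamiltonian learning algorithms [2, 11, 12, 13] assume that the input is a single Gibbs state. Quantum hypothesis selection [14] is sample-efficient, but takes exponential time on a net of $\mathcal C_r$. We know of no earlier quasipolynomial-time algorithm for mixtures of interacting Gibbs states without separation assumptions.

Classically, Chen and Moitra [15] learn mixtures of $r$ binary product distributions in time $(n/\varepsilon)^{O(r^2)}$. Bousquet, Kane, and Moran [16] showed that improper estimators attain the optimal approximation factor in total variation. Theorem 1.4 uses a birthday argument of the kind familiar from that literature.

## 2 Preliminaries

Constants $c,C>0$ and those in $O(\cdot)$ depend only on $k,d,\beta,\beta',\chi$, and may change between lines. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $D(\cdot\|\cdot)$ for relative entropy. Note that $m\le dn$.

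### 2.1 Fidelity

Let $f=\sqrt F$, defined for all positive semidefinite operators. In each argument, $f$ is monotone, concave, subadditive, and homogeneous of degree $1/2$. Measurement cannot decrease it. Since $f(\rho,AA^\dagger)=\|A^\dagger\sqrt\rho\|_1$, every state $\rho$ satisfies
$$|f(\rho,AA^\dagger)-f(\rho,BB^\dagger)|\le\|A-B\|_2. \tag{2}$$
For distributions, Cauchy–Schwarz gives
$$F(p,q)\le 2\sum_x\min\{p(x),q(x)\}. \tag{3}$$

### 2.2 Gibbs States

Let $\mu(\theta)=\nabla\psi(\theta)$, so that $\mu_a(\theta)=\operatorname{tr}(\sigma_\theta E_a)$. Greedily partition the terms into at most $kd$ *color classes*, each consisting of terms with disjoint supports. A whole class can be measured on one copy.

The next lemma converts bounded susceptibility into concentration. See [17] for related inequalities.

**Lemma 2.1.** *Assume (A). Let $\theta\in\Theta$, $v\in\mathbb R^m$, and $V=\sum_av_a(E_a-\mu_a(\theta)I)$.*

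*(a) $\psi(\theta+v)-\psi(\theta)-\langle v,\mu(\theta)\rangle\le C\|v\|^2$.*

*(b) If $v$ is supported on one color class, then $\log\operatorname{tr}(\sigma_\theta e^V)\le C\|v\|^2$.*

*Proof.* For (a), apply Taylor's theorem to the coordinates of $v$ of magnitude at most $\beta'-\beta$. The remaining coordinates have $\ell_1$ norm at most $\|v\|^2/(\beta'-\beta)$, and they change the left side by at most twice that amount.

For (b), coordinates of magnitude above $1$ contribute a commuting summand of norm at most $2\|v\|^2$ to $V$. We may therefore assume $\|v\|_\infty\le1$. Write $\sigma=\sigma_\theta$ and $H=H_\theta$, and set
$$z=\operatorname{tr}(\sigma e^V),\qquad \rho_1=e^{V/2}\sigma e^{V/2}/z,\qquad \rho_2=\sqrt\sigma\,e^V\sqrt\sigma/z,\qquad g=\operatorname{tr}(\rho_1V).$$
Let $\Pi_y$ be the spectral projectors of $V$, and let $q(y)=\operatorname{tr}(\sigma\Pi_y)$. The channel $y\mapsto\sqrt\sigma\,\Pi_y\sqrt\sigma/q(y)$ sends $q$ to $\sigma$ and sends the distribution $q(y)e^y/z$ to $\rho_2$. By data processing,
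$$0\le D(\rho_2\|\sigma)\le g-\log z .$$

The states $\rho_1$ and $\rho_2$ have the same spectrum, so
$$D(\rho_1\|\sigma)-D(\rho_2\|\sigma)=\operatorname{tr}\big((\rho_2-\rho_1)H\big)=\operatorname{tr}\Big(\rho_1\big(\cosh(\tfrac12\mathrm{ad}_V)-1\big)(H)\Big),$$
where $\mathrm{ad}_V=[V,\cdot\,]$. Only the at most $k$ terms of $V$ that overlap $E_b$ affect its contribution. That contribution is at most $C\sum v_a^2$, summed over those terms. Hence the display is at most $C\|v\|^2$.

The Gibbs variational principle and (a) now give
$$2g\le D(\rho_1\|\sigma)+\log\operatorname{tr}e^{\log\sigma+2V}\le g-\log z+C\|v\|^2 .$$
Since $g\ge\log z$, the claim follows. ∎

We also need strong convexity with a constant independent of $n$. This is known at high temperature [2], while [11] gives a constant of order $1/m$ on lattices at any temperature. Appendix A proves the form we use, which does not require regularity.

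**Lemma 2.2.** *For every constant $\beta$, we have $\nabla^2\psi\succeq cI$ on $\Theta$.*

### 2.3 List Decoding

**Lemma 2.3.** *Let $0<\alpha\le1/2$. There is an algorithm that takes samples from any distribution $p$ on $\{\pm1\}^m$, runs in time $(m/\alpha)^{O(\log(1/\alpha))}$, and outputs a list of vectors with the following property. Suppose that a distribution $q$ has mean $\mu$, that $\mathbb E_qe^{\langle v,x-\mu\rangle}\le e^{C\|v\|^2}$ for all $v$, and that $\sum_x\min\{p(x),q(x)\}\ge\alpha$. Then with probability at least $1-\alpha$, the list contains $\nu$ with $\|\nu-\mu\|^2=O(\log(1/\alpha))$.*

This combines known techniques [18, 19, 20]. Appendix B gives a proof with these parameters.

### 2.4 Algorithmic Tools

A circuit *block-encodes* $X$ with normalization $N$ if $X/N$ is a block of its unitary. We use three standard facts [21].

- Linear combinations and products of block-encoded operators can be block-encoded. The normalizations combine by absolute weighted sums and by products.
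- The Hadamard test estimates $\operatorname{tr}(\rho X)$ to error $\gamma$ with $\mathrm{poly}(N/\gamma)$ copies, used one at a time.
- If $X$ is Hermitian and $g:\mathbb R\to[-1,1]$ is $1$-Lipschitz, then $g(X)$ can be block-encoded to error $\gamma$ with $\mathrm{poly}(N/\gamma)$ calls and normalization $O(1)$. If $g$ is even, the normalization can be $1$.

The third fact combines Jackson's approximation theorem with singular value transformation. It tolerates a sufficiently small inverse-polynomial error in the encoding of $X$.

We also use matrix multiplicative weights [22]. Let $M_1,\dots,M_T$ be Hermitian $J\times J$ matrices of norm at most $h$, possibly chosen adaptively. For suitable $T=\mathrm{poly}(h,\log J,1/\delta)$ and $\eta>0$, the density matrices $X_t\propto\exp(\eta\sum_{u<t}M_u)$ satisfy
$$\frac1T\sum_t\operatorname{tr}\big(M_t(V-X_t)\big)\le\delta\quad\text{for every density matrix }V. \tag{4}$$

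## 3 Algorithm and Analysis

Let $\delta=c\varepsilon$. The algorithm uses three objects.

**Words.** Put $E_0=I$. For a center $\theta_0$, let $E_a(t)=e^{itH_{\theta_0}}E_ae^{-itH_{\theta_0}}$. A *random word* of length $D$ is the unitary $E_{a_1}(t_1)\cdots E_{a_D}(t_D)$. All labels are independent, each $a_i$ is uniform in $\{0,\dots,m\}$, and each $t_i$ has density $e^{-t^2}/\sqrt\pi$.

**Dictionaries.** A *dictionary* consists of an operator $\varrho\succeq0$ and operators $K_1,\dots,K_J$ from its space to the $n$-qubit space. It defines the completely positive map
$$\Phi(W)=\sum_{i,j}W_{ij}K_i\varrho K_j^\dagger .$$
It has *size* $B$ if $n$, $J$, $\operatorname{tr}\varrho$ and all $\|K_j\|$ are at most $B$, and $\operatorname{tr}\Phi(W)\le\operatorname{tr}W$ for all $W\succeq0$.

**The test.** Let $\Lambda=(B/\delta)^C$ and $l_*=n+\lceil\log_2\Lambda\rceil$. For $0\le l<l_*$, define
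$$I_l=[2^l-1,\,2^{l+1}-1),\qquad \varrho_l=\min\{\varrho,\Lambda2^{-l}\},$$
where the minimum acts on eigenvalues. Let $\Phi_l$ be $\Phi$ with $\varrho_l$ in place of $\varrho$. Given a density matrix $W$, let $G(0)=I$ and $G'(s)=-\Phi_l(W)G(s)$ for $s\in I_l$. Our substitute for (1) is
$$\mathcal T_W(V)=2\sum_l\int_{I_l}G(s)^\dagger\,\Phi_l(V)\,G(s)\,ds .$$
Define the matrix $M(W)\succeq0$ by $\operatorname{tr}(M(W)V)=\operatorname{tr}(\rho\,\mathcal T_W(V))$ for all $V$.

---

**Algorithm 1: Thermal Mixture Approximation**

**Input:** copies of $\rho$, and the parameters $r$ and $\varepsilon$.

1. Set $\alpha=\delta^2/(2r)$, $D=\lceil C\log(r/\delta)\rceil$, and $Q=(n/\delta)^{CD}$.
2. For each color class, measure copies of $\rho$ and apply Lemma 2.3. Concatenate one vector from each list in all possible ways.
3. For each resulting $\nu\in\mathbb R^m$, minimize $\psi(\theta)-\langle\theta,\nu\rangle$ over $\Theta$ to additive error $1$. Call the resulting points, together with $0$, the centers $\theta_c$.
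4. Draw $\lceil rQ^2/\delta^3\rceil$ random words $U$ of length $D$ for each center. List the operators $U\otimes\langle c|$ as $K_1^\circ,\dots,K_J^\circ$, and put $\varrho=\sum_c\sigma_{\theta_c}\otimes|c\rangle\langle c|$.
5. Estimate the Gram matrix $\Gamma_{ji}=\operatorname{tr}(K_i^\circ\varrho K_j^{\circ\dagger})$ and shift the estimate to obtain $\widehat\Gamma$ with
$$\Gamma+\delta Q^{-2}I\preceq\widehat\Gamma\preceq\Gamma+3\delta Q^{-2}I.$$
Form the dictionary with $K_j=\sum_i(\widehat\Gamma^{-1/2})_{ij}K_i^\circ$.
6. For $t=1,\dots,T$, let $X_t\propto\exp(\eta\sum_{u<t}\widehat M_u)$ and $W_t=(1-\delta)X_t+\delta I/J$. Measure copies of $\rho$ to obtain a Hermitian $\widehat M_t$ with $\|\widehat M_t-M(W_t)\|\le\delta$.
7. Let $\overline W=\frac1T\sum_tW_t$. **Return** $\omega=\Phi(\overline W)/\operatorname{tr}\Phi(\overline W)$.

---

Here $T$ and $\eta$ are chosen as in (4). Step 5 gives a valid dictionary, because
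$$\operatorname{tr}\Phi(W)=\operatorname{tr}\big(\widehat\Gamma^{-1/2}\Gamma\widehat\Gamma^{-1/2}W\big)\le\operatorname{tr}W .$$
In Section 3.1 we assume that the estimates in Steps 3, 5 and 6 have the stated accuracy. Section 3.2 shows how to ensure this except with probability $\delta$.

### 3.1 Correctness

The first two lemmas show that the dictionary captures each relevant Gibbs state.

**Lemma 3.1.** *Let $\theta\in\Theta$ satisfy $F(\rho,\sigma_\theta)\ge2\alpha$. With probability $1-O(\alpha)$, some center satisfies $\|\theta_c-\theta\|^2=O(\log(1/\alpha))$.*

*Proof.* By (3) and Lemma 2.1(b), Lemma 2.3 applies to every color class. So some $\nu$ satisfies $\|\nu-\mu(\theta)\|^2=O(\log(1/\alpha))$. For the corresponding center, Lemma 2.2 and Step 3 give
$$\tfrac c2\|\theta_c-\theta\|^2\le\psi(\theta_c)-\psi(\theta)-\langle\theta_c-\theta,\mu(\theta)\rangle\le\langle\theta_c-\theta,\nu-\mu(\theta)\rangle+1 .$$
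Cauchy–Schwarz finishes the proof. ∎

**Lemma 3.2.** *Let $\theta_0,\theta\in\Theta$ satisfy $\|\theta-\theta_0\|^2\le R$, and let $D\ge C(R+\log(1/\delta))$. Let $U$ be a random word of length $D$ for $\theta_0$. There is a function $g$ of its labels, with $|g|\le(n/\delta)^{O(D)}$, such that*
$$\big\|\sqrt{\sigma_\theta}-\mathbb E[gU]\sqrt{\sigma_{\theta_0}}\big\|_2\le\delta .$$

*Proof.* Write $H=H_{\theta_0}$, $v=\theta-\theta_0$, and $V=\sum_av_a(E_a-\mu_a(\theta_0)I)$. Imaginary-time evolution can greatly amplify $V$. We therefore begin by removing its high frequencies, using that local operators rarely transfer much energy, as in [23].

Counting overlapping terms gives $\|\mathrm{ad}_H^j(E_a)\|\le j!\,(2\beta kd)^j$. Hence $\|E_a(z)\|\le2$ whenever $|\operatorname{Im}z|\le b:=1/(4\beta kd)$. Define
$$\phi(t)=e^{-t^2}\frac{\sin\Omega t}{\pi t},\qquad \widetilde E_a=\int\phi(t)E_a(t)\,dt .$$
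Move the contour to $\operatorname{Im}z=-b$ and split the sine into exponentials. Then move the $e^{i\Omega z}$ part to $\operatorname{Im}z=b$. The residue at zero contributes $E_a$, and both remaining integrals have norm $O(e^{-b\Omega})$.

Let $\widetilde V$ be $V$ with each $E_a$ replaced by $\widetilde E_a$. It is Hermitian, and for some $\Omega=O(\log(n/\delta))$ we have $\|\widetilde V-V\|\le\gamma:=\delta^4/64$.

Consider the entire function
$$A(\zeta)=e^{(H+\zeta\widetilde V-\psi(\theta_0))/2}.$$
Every matrix $X$ satisfies $\|e^X\|_2^2\le\operatorname{tr}e^{X+X^\dagger}$ [24, Section IX.3]. By Lemma 2.1(a), it follows that $\|A(\zeta)\|_2\le e^{CR+1}$ for $|\zeta|\le2$. By Cauchy's estimates, the degree-$D$ Taylor polynomial of $A$ approximates $A(1)$ within $2^{-D}e^{CR+1}\le\delta/4$.

Convexity of $\psi$ gives $\|A(1)\|_2\ge e^{-\gamma/2}\ge1/2$. Moreover, $A(1)/\|A(1)\|_2=\sqrt{\tilde\sigma}$, where $\tilde\sigma$ is the Gibbs state of $H+\widetilde V$. Since $D(\sigma_\theta\|\tilde\sigma)\le2\gamma$, the Powers–Størmer and Pinsker inequalities give
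$$\|\sqrt{\sigma_\theta}-\sqrt{\tilde\sigma}\|_2^2\le\|\sigma_\theta-\tilde\sigma\|_1\le2\sqrt\gamma=\delta^2/4 .$$
Thus the Taylor polynomial at $\zeta=1$, divided by $\|A(1)\|_2$, is within $\delta$ of $\sqrt{\sigma_\theta}$.

It remains to express this polynomial in words. By the Dyson expansion, its $j$th coefficient is
$$\int_{0\le s_1\le\dots\le s_j\le1/2}\widetilde V[s_1]\cdots\widetilde V[s_j]\,ds\;\sqrt{\sigma_{\theta_0}},\qquad \widetilde V[s]:=e^{sH}\widetilde Ve^{-sH}.$$
Another contour shift gives $e^{sH}\widetilde E_ae^{-sH}=\int\phi(t+is)E_a(t)\,dt$. For $0\le s\le1/2$ we have $|\phi(t+is)|\le\Omega e^{\Omega/2}e^{-t^2}$.

So $\widetilde V[s]$ is the expectation of a random word of length one, times a coefficient bounded by $\mathrm{poly}(n/\delta)$. The same is true of $I$. Pad each product to $D$ factors with identities and multiply these representations. ∎

We turn to the inequality at the center of the argument. With $Y(s)=A^\dagger e^{-s\omega}$, it is the quantum Hölder inequality promised in Section 1.3.

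**Lemma 3.3.** *Let $\rho$ be a state and let $\omega\succeq0$. Let $\sigma=AA^\dagger$, where $\|A\|_2\le1$ and the range of $A$ lies in that of $\omega$. For any piecewise continuous family $Y(s)$ of operators of the same shape as $A^\dagger$, put*
$$\lambda=2\int_0^\infty\operatorname{tr}\big(Y(s)\rho Y(s)^\dagger\big)ds,\qquad \xi=\int_0^\infty\|Y(s)-A^\dagger e^{-s\omega}\|_2\,\frac{ds}s .$$
*If both are finite, then $f(\rho,\sigma)\le f(\rho,\omega)^{1/2}\lambda^{1/4}+\xi$.*

*Proof.* Pad $A$ and $Y$ with zeros if necessary. By Uhlmann's theorem, there is $\Psi$ with $\Psi\Psi^\dagger=\rho$ and $\operatorname{tr}(A^\dagger\Psi)=f(\rho,\sigma)$.

Choose an orthonormal eigenbasis $(e_j)$ of $\Psi^\dagger\omega\Psi$, with eigenvalues $m_j^2$ and $m_j\ge0$. Then $\sum_jm_j=f(\rho,\omega)$. Indices with $m_j=0$ contribute nothing to $\operatorname{tr}(A^\dagger\Psi)$, by the range assumption, so we discard them. For the others, write $\sqrt\omega\,\Psi e_j=m_ju_j$ with $\|u_j\|=1$, and define
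$$y_j(s)=\langle e_j|A^\dagger e^{-s\omega}\Psi|e_j\rangle,\qquad \tilde y_j(s)=\langle e_j|Y(s)\Psi|e_j\rangle,\qquad z_j(s)=\langle e_j|A^\dagger e^{-s\omega}\sqrt\omega|u_j\rangle .$$
These satisfy $y_j'=-m_jz_j$. They also satisfy
$$\sum_j\int_0^\infty|\tilde y_j|^2ds\le\frac\lambda2,\qquad \sum_j\int_0^\infty|z_j|^2ds\le\int_0^\infty\operatorname{tr}(\sigma\omega e^{-2s\omega})ds\le\frac12 .$$

For any $\kappa>0$, integrating the derivative of $e^{-\kappa m_js}y_j(s)$ yields
$$f(\rho,\sigma)=\sum_jy_j(0)=\sum_j\int_0^\infty m_je^{-\kappa m_js}\big(\kappa y_j(s)+z_j(s)\big)ds .$$
Replacing $y_j$ by $\tilde y_j$ on the right costs at most $\xi$. Indeed, $\kappa m_je^{-\kappa m_js}\le1/s$, and
$$\sum_j|y_j-\tilde y_j|\le\|(A^\dagger e^{-s\omega}-Y)\Psi\|_1\le\|A^\dagger e^{-s\omega}-Y\|_2 .$$

Finally, $\sum_j\int m_j^2e^{-2\kappa m_js}ds=f(\rho,\omega)/(2\kappa)$. Cauchy–Schwarz therefore gives
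$$f(\rho,\sigma)\le\tfrac12f(\rho,\omega)^{1/2}\big(\sqrt{\kappa\lambda}+1/\sqrt\kappa\big)+\xi .$$
Take the infimum over $\kappa$. ∎

To bound $\xi$, we need a perturbation estimate that depends only on rank.

**Lemma 3.4.** *If $\operatorname{rank}(S-S')\le p$, then for every $u>0$,*
$$\|e^{-uSS^\dagger}-e^{-uS'S'^\dagger}\|_2\le C\sqrt p,\qquad \|S^\dagger e^{-uSS^\dagger}-S'^\dagger e^{-uS'S'^\dagger}\|_2\le C\sqrt{p/u}.$$

*Proof.* Let $X=\sqrt u\begin{pmatrix}0&S\\S^\dagger&0\end{pmatrix}$, and define $X'$ from $S'$ in the same way. Put $h(x)=(x-i)^{-1}$. By the resolvent identity, $h(X)-h(X')$ has rank at most $2p$. Its operator norm is at most $2$, so its Hilbert–Schmidt norm is $O(\sqrt p)$.

Let $g(x)$ be $e^{-x^2}$ or $xe^{-x^2}$. The function $h$ traverses a circle at speed $1/(1+x^2)$. Since $(1+x^2)g'(x)$ is bounded and $g(\pm\infty)=0$, we have $|g(x)-g(y)|\le C|h(x)-h(y)|$.

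Let $(x_i,v_i)$ and $(x'_j,v'_j)$ be orthonormal eigensystems of $X$ and $X'$. Then
$$\|g(X)-g(X')\|_2^2=\sum_{i,j}|g(x_i)-g(x'_j)|^2|\langle v_i|v'_j\rangle|^2\le C\|h(X)-h(X')\|_2^2\le Cp .$$
The two claims follow by taking blocks of $g(X)-g(X')$. ∎

**Lemma 3.5.** *Fix a dictionary of size $B$ and a density matrix $W\succeq(\delta/J)I$. Then $\operatorname{tr}(M(W)W)\le1$, and every density matrix $V$ satisfies*
$$f(\rho,\Phi(V))\le f(\rho,\Phi(W))^{1/2}\big(\operatorname{tr}M(W)V\big)^{1/4}+\delta .$$

*Proof.* On $I_l$ we have $(G^\dagger G)'=-2G^\dagger\Phi_l(W)G$. Integrating gives $\mathcal T_W(W)\preceq I$, which is the first claim.

For the second, put $\omega=\Phi(W)$ and
$$S=\big[K_1\sqrt\varrho\ \cdots\ K_J\sqrt\varrho\,\big](\sqrt W\otimes I),\qquad N=W^{-1/2}\sqrt V\otimes I .$$
Define $S_l$ like $S$, with $\varrho_l$ in place of $\varrho$. Then $SS^\dagger=\omega$, $S_lS_l^\dagger=\Phi_l(W)$, and $\|N\|\le\sqrt{B/\delta}$.

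Apply Lemma 3.3 with $A=SN$. Take $Y(s)=N^\dagger S_l^\dagger G(s)$ on $I_l$, and $Y(s)=0$ after the last interval. Then $AA^\dagger=\Phi(V)$ and $\lambda=\operatorname{tr}M(W)V$. It remains to show that $\xi\le\delta$.

At most $B2^l/\Lambda$ eigenvalues of $\varrho$ exceed $\Lambda2^{-l}$. Therefore
$$\operatorname{rank}(S-S_l)\le p_l:=B^22^l/\Lambda .$$
In particular $S_0=S$, so $I_0$ contributes nothing to $\xi$.

Let $s_l=2^l-1$. Telescoping the contractions that make up $G(s_l)$ and applying Lemma 3.4, we obtain
$$\|G(s_l)-e^{-s_l\omega}\|_2\le C\sum_{j<l}\sqrt{p_j}\le C\sqrt{p_l}.$$
For $s=s_l+u\in I_l$, we also have $\|S^\dagger e^{-u\omega}\|\le u^{-1/2}$. Hence
$$\begin{aligned}\|S_l^\dagger G(s)-S^\dagger e^{-s\omega}\|_2&\le\|S_l^\dagger e^{-uS_lS_l^\dagger}-S^\dagger e^{-u\omega}\|_2+u^{-1/2}\|G(s_l)-e^{-s_l\omega}\|_2\\&\le C\sqrt{p_l/u}.\end{aligned}$$
For $l\ge1$ we have $s\ge2^{l-1}$, so the integral of this bound over $I_l$ against $ds/s$ is $O(B/\sqrt\Lambda)$.

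After the last interval, use $\|S^\dagger e^{-s\omega}\|_2\le\sqrt{2^n/s}$. Its integral against $ds/s$ is $O(1/\sqrt\Lambda)$. In total,
$$\xi\le C\sqrt{B/\delta}\cdot B\,l_*/\sqrt\Lambda\le\delta .\qquad∎$$

**Lemma 3.6.** *For any dictionary of size $B$, Step 6 produces an average $\overline W$ such that every density matrix $V$ satisfies*
$$f(\rho,\Phi(V))\le f(\rho,\Phi(\overline W))^{1/2}+O(\delta). \tag{5}$$

*Proof.* Since $M(W_t)\succeq0$, Lemma 3.5 gives $\operatorname{tr}(M(W_t)X_t)\le1/(1-\delta)$. By (4), the average over $t$ of $\operatorname{tr}(M(W_t)V)$ is therefore at most $1+O(\delta)$.

Now average the second inequality of Lemma 3.5 over $t$. Both $(x,y)\mapsto x^{1/2}y^{1/4}$ and $f(\rho,\cdot)$ are concave, so Jensen's inequality gives (5). ∎

We can now assemble the pieces.

**Theorem 3.7.** *With probability at least $1-\varepsilon$, Algorithm 1 returns $\omega$ with $F(\rho,\omega)\ge\mathsf{OPT}^2-\varepsilon$.*

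*Proof.* Let $\sigma=\sum_{i\le r}w_i\sigma_i$ be optimal. Call $i$ *relevant* if $F(\rho,\sigma_i)\ge2\alpha=\delta^2/r$. By subadditivity, deleting all other components lowers $f(\rho,\sigma)$ by at most $\sum_i\sqrt{w_i}\,\delta/\sqrt r\le\delta$. If no component is relevant, there is nothing to prove.

By Lemma 3.1, except with probability $O(r\alpha)=O(\delta^2)$, each relevant $i$ has a center $c(i)$ within squared distance $O(\log(r/\delta))$ of its parameters. Lemma 3.2 then supplies a function $g_i$ with $|g_i|\le Q$.

Let $A_i$ be the empirical average of $g_iU\sqrt{\sigma_{\theta_{c(i)}}}$ over the words drawn for that center. Its mean squared Hilbert–Schmidt deviation from its expectation is at most $\delta^3/r$. By Markov's inequality and a union bound, except with probability $\delta$,
$$\|A_i-\sqrt{\sigma_i}\|_2\le2\delta\quad\text{for all relevant }i.$$

Put $\tilde\sigma=\sum_iw_iA_iA_i^\dagger$, summing over relevant $i$. Apply (2) to the block rows $[\sqrt{w_i}A_i]$ and $[\sqrt{w_i\sigma_i}]$. This gives
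$$f(\rho,\tilde\sigma)\ge\sqrt{\mathsf{OPT}}-3\delta,\qquad \operatorname{tr}\tilde\sigma\le(1+2\delta)^2 . \tag{6}$$

By construction, $\tilde\sigma=\sum_{j,j'}V^\circ_{jj'}K^\circ_j\varrho K_{j'}^{\circ\dagger}$ for some $V^\circ\succeq0$ with $\operatorname{tr}V^\circ\le Q^2$. Equivalently, $\tilde\sigma=\Phi(\widehat\Gamma^{1/2}V^\circ\widehat\Gamma^{1/2})$. The argument of $\Phi$ has trace
$$\operatorname{tr}(\widehat\Gamma V^\circ)\le\operatorname{tr}\tilde\sigma+3\delta\le1+O(\delta).$$
Normalize it and combine (5) with (6) to get
$$\sqrt{\mathsf{OPT}}\le f(\rho,\Phi(\overline W))^{1/2}+O(\delta).$$
Since $\operatorname{tr}\Phi(\overline W)\le1$, the normalization in Step 7 can only increase fidelity. Taking fourth powers proves the theorem. ∎

### 3.2 Time Complexity

Step 2 takes time $(nr/\varepsilon)^{O(\log(r/\varepsilon))}$. A bound $B$ of the same form covers $Q$, the number of centers, $J$, and the coefficient sums in Step 5, since $\|\widehat\Gamma^{-1/2}\|\le Q/\sqrt\delta$. We show that everything else is polynomial in $B/\delta$. Inverse-polynomial precision suffices throughout, and repetition makes the total estimation failure probability at most $\delta$.

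**Centers and words.** Step 3 is convex minimization over a box. The sampler lets us estimate the gradient $\mu(\theta)-\nu$, so projected gradient descent solves it in polynomial time. The sampler also gives
$$\psi(\theta)=n\log2+\int_0^1\langle\theta,\mu(s\theta)\rangle\,ds$$
to inverse-polynomial accuracy. Words are implemented by Hamiltonian simulation, and their Gaussian times are polynomially bounded with overwhelming probability. The entries of $\Gamma$ come from Hadamard tests on prepared copies of $\sigma_{\theta_c}$.

**The test.** Let $\hat\varrho_l=2^l\varrho_l/\Lambda$. Its block for center $c$ is
$$\min\big\{1,\exp\big(H_{\theta_c}-\psi(\theta_c)+\log(2^l/\Lambda)\big)\big\}.$$
This is a bounded $1$-Lipschitz function of $H_{\theta_c}-\psi(\theta_c)$, so it can be block-encoded efficiently. For $u\le2^l$, the operator
$$u\,\Phi_l(W)=u2^{-l}\Lambda\sum_{i,j}W_{ij}K_i\hat\varrho_lK_j^\dagger$$
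then has a block-encoding with polynomial normalization, even when $u$ is exponentially large.

Applying the even function $e^{-|x|}$ block-encodes $e^{-u\Phi_l(W)}$ with normalization $1$. A product of at most $l_*$ such factors encodes $G(s)$, again with normalization $1$. Finally,
$$M(W)_{ji}=2\Lambda\sum_l\ \mathbb E_{s\in I_l}\operatorname{tr}\big(\rho\,G(s)^\dagger K_i\hat\varrho_lK_j^\dagger G(s)\big),$$
with $s$ uniform in $I_l$. Hadamard tests estimate these entries in polynomial time. The formula also shows that $\|M(W)\|$, and hence the number of rounds $T$, is polynomial.

**Preparing the output.** Diagonalizing $\overline W$ writes $\Phi(\overline W)$ as a sum of polynomially many terms $N\sigma_{\theta_c}N^\dagger$. Each $N$ is a combination of words with polynomial coefficient sum. Choose a term uniformly, prepare $\sigma_{\theta_c}$, apply a block-encoding of $N$ with a normalization common to all terms, and postselect.

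The success probability is inverse-polynomial. Indeed, $\Gamma$ has unit diagonal and $\widehat\Gamma\preceq\Gamma+I$, so
$$\operatorname{tr}\Phi(\overline W)\ge(\delta/J)\operatorname{tr}(\widehat\Gamma^{-1}\Gamma)\ge\delta/(2J).$$
This completes the proof of Theorem 1.2.

For Theorem 1.5, let $\varrho$ be the direct sum of the given Gibbs states $\sigma_j$, and let $K_j=I\otimes\langle j|$. Then $\Phi(W)=\sum_jW_{jj}\sigma_j$. Lemma 3.6 gives the guarantee, and the implementation of the test uses only the Hamiltonians and their log-partition functions. ∎

## 4 Discussion and Open Problems

Can the interaction graph be unknown, or vary between components? The obstacle is Lemma 3.1, which relies on a constant number of known color classes.

What happens at a phase transition? Lemmas 2.2 and 3.3–3.6 remain valid there. Both the list decoder and the expansion in short words, however, use bounded susceptibility.

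Is the logarithm in the exponent necessary? A mixture of $2^j$ weakly biased product states can encode a noisy parity of $j$ bits, which suggests that it is. We have not proved a time lower bound.

Finally, Theorem 1.4 treats $\tau=r/L$. The best guarantee at other fidelities, in particular for a single Gibbs state with $\tau$ close to $1$, remains open.

## Appendix A: Strong Convexity at Every Temperature

We prove Lemma 2.2. Fix $\theta\in\Theta$ and $v\in\mathbb R^m$. Write $H=H_\theta$, $\sigma=\sigma_\theta$, $V=\sum_av_a(E_a-\mu_a(\theta)I)$, and $O(t)=e^{itH}Oe^{-itH}$.

We first bound the variance of $V$ from below, using Gaussian-filtered operators that annihilate $\sqrt\sigma$, in the spirit of [25]. We then pass to the Hessian by a comparison of Falk–Bruch type [26].

### A.1 Two Locality Estimates

Let $\mathcal N$ be the set of non-identity Pauli strings supported inside the support of some term. We need the following form of the Lieb–Robinson bound. For nonnegative vectors $x,y$,
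$$\sum_{P,Q\in\mathcal N}x_Py_Q\|[P(t),Q]\|\le Ce^{C|t|}\|x\|\|y\|. \tag{7}$$

To see this, fix $P$, and let $\Delta_j(t)$ be the largest norm of $[P(t),Q]$ over single-qubit Paulis $Q$ on qubit $j$. In the time derivative of this commutator, the terms of $H$ that avoid $j$ only generate a unitary conjugation. Thus, for $t\ge0$,
$$\Delta_j(t)\le\Delta_j(0)+2\beta\int_0^t\sum_{a:\,j\in\operatorname{supp}E_a}\ \sum_{l\in\operatorname{supp}E_a}\Delta_l(s)\,ds .$$
Negative times are symmetric. Grönwall's inequality gives $\sum_j\Delta_j(t)\le2ke^{2\beta kd|t|}$. So the matrix $\|[P(t),Q]\|$ has row sums at most $Ce^{C|t|}$. Replacing $t$ by $-t$ bounds its column sums, and Schur's test gives (7).

Second, for every set $S$ of at most $kd$ qubits, the marginal of $\sigma$ satisfies
$$\sigma_S\succeq cI. \tag{8}$$
Indeed, every Pauli $U$ on $S$ has $D(U\sigma U\|\sigma)=\operatorname{tr}\sigma(H-UHU)\le2\beta d|S|$. Averaging over $U$ and tracing out the other qubits gives $D(I/2^{|S|}\,\|\,\sigma_S)\le C$. This bounds every eigenvalue of $\sigma_S$ from below.

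### A.2 The Variance

From now on, $P$ and $Q$ range over the single-qubit Paulis in $\mathcal N$. Put $O_P=[P,V]$. This equals $2\sum_av_aPE_a$, summed over the terms that anticommute with $P$. Let $u_P=2\sum_a|v_a|$ over the same terms, so that $\|O_P\|\le u_P$ and $\|u\|\le C\|v\|$.

Up to phases, the strings $PE_a$ in $O_P$ are distinct members of $\mathcal N$. Every term anticommutes with some $P$. Hence (8) gives
$$\sum_P\|O_P\sqrt\sigma\|_2^2\ge2c_0\|v\|^2$$
for a constant $c_0>0$.

Let $\gamma$ be the centered Gaussian density with variance $\eta^2\le1$, and define
$$P^+=\int\gamma(t)P(t)\,dt,\qquad P^-=\int\gamma(t-i/2)P(t)\,dt .$$
A contour shift gives $P^+\sqrt\sigma=\sqrt\sigma P^-$. Thus the map $\mathcal B_P(X)=P^+X-XP^-$ annihilates $\sqrt\sigma$. Taking adjoints in the Hilbert–Schmidt inner product, set
$$Y=\sum_P\mathcal B_P^\dagger(O_P\sqrt\sigma).$$
Then
$$\langle Y,V\sqrt\sigma\rangle=\sum_P\big\langle O_P\sqrt\sigma,\,[P^+,V]\sqrt\sigma\big\rangle .$$

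We compare $P^+$ with $P$ using $P(t)-P=i\int_0^t[H,P](s)\,ds$. Each $[H,P]$ is a bounded combination of $O(1)$ members of $\mathcal N$, and each member occurs for $O(1)$ choices of $P$. By (7),
$$\sum_Pu_P\|[P^+-P,V]\|\le C\|v\|^2\int\gamma(t)|t|e^{C|t|}dt\le C\eta\|v\|^2 .$$
Fix $\eta$ to be a small enough constant. Then $|\langle Y,V\sqrt\sigma\rangle|\ge c_0\|v\|^2$.

Next we bound $\|Y\|_2$. View $O_Q$ as left multiplication. Since $\mathcal B_P\sqrt\sigma=0$,
$$\begin{aligned}\|Y\|_2^2&=\sum_{P,Q}\big\langle O_P\sqrt\sigma,\,[\mathcal B_P,\mathcal B_Q^\dagger O_Q]\sqrt\sigma\big\rangle\\&\le\sum_{P,Q}u_P\Big(\|[\mathcal B_P,\mathcal B_Q^\dagger]\|\,u_Q+\|\mathcal B_Q\|\,\|[P^+,O_Q]\|\Big).\end{aligned}$$
We have $|\gamma(t-i/2)|=e^{1/(8\eta^2)}\gamma(t)$, and left multiplications commute with right multiplications. Therefore $\|\mathcal B_Q\|\le C$ and
$$\|[\mathcal B_P,\mathcal B_Q^\dagger]\|\le C\iint\gamma(t)\gamma(t')\,\|[P(t-t'),Q]\|\,dt\,dt' .$$
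Expand $O_Q$ in members of $\mathcal N$ and apply (7) to both sums. This gives $\|Y\|_2^2\le C\|v\|^2$. By Cauchy–Schwarz,
$$\operatorname{tr}(\sigma V^2)=\|V\sqrt\sigma\|_2^2\ge c_1\|v\|^2$$
for a constant $c_1>0$.

### A.3 The Hessian

Work in an eigenbasis of $H$, with eigenvalues $h_i$ and Gibbs weights $p_i$. Put $w_{ij}=|V_{ij}|^2(p_i+p_j)/2$ and $x_{ij}=(h_i-h_j)/2$. Then $\sum_{i,j} w_{ij}=\operatorname{tr}(\sigma V^2)$, and Duhamel's formula gives
$$v^{\mathsf T}\nabla^2\psi(\theta)\,v=\int_0^1\operatorname{tr}(\sigma^sV\sigma^{1-s}V)\,ds=\sum_{i,j}w_{ij}\frac{\tanh x_{ij}}{x_{ij}}. \tag{9}$$

Only connected triples of terms contribute to the double commutator $[V,[V,H]]$. Consequently,
$$4\sum_{i,j}w_{ij}\,x_{ij}\tanh x_{ij}=\operatorname{tr}\big(\sigma[V,[V,H]]\big)\le C\|v\|^2 .$$
For a large enough constant $x_0$, the pairs with $|x_{ij}|>x_0$ thus have total weight at most $c_1\|v\|^2/2$. The other pairs contribute at least $c_1\|v\|^2\tanh(x_0)/(2x_0)$ to (9). ∎

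## Appendix B: List Decoding

We prove Lemma 2.3 with a multifilter as in [18], using relaxed moment norms as in [19]. The one external input is the main theorem of [20]. Under our subgaussian hypothesis, it states that for every integer $h\ge1$, the form
$$(Ch)^h\|w\|^{2h}-\mathbb E_q\langle w,x-\mu\rangle^{2h}$$
is a sum of squares in $w$.

Put $a=\alpha/4$, and let $h$ be the least integer with $4^{-h}\le a^3/2$. For $\lambda\ge1$, put $b_\lambda=a^2\lambda^{-4}$. Then $(2\lambda)^{-2h}\le ab_\lambda/2$.

**Seminorms.** Call a linear functional $\mathcal E$ on forms of degree $2h$ *admissible* if it is nonnegative on squares and $\mathcal E\|w\|^{2h}\le1$. Such a functional has magnitude at most $1$ on every monomial. Define
$$|z|_{\mathcal E}=\big(\mathcal E\langle w,z\rangle^{2h}\big)^{1/(2h)}.$$
This is a seminorm. For $0<t<1$, the binary form $t^{1-2h}x^{2h}+(1-t)^{1-2h}y^{2h}-(x+y)^{2h}$ is nonnegative and hence a sum of squares. Optimizing $t$ gives the triangle inequality.

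**Samples.** Draw $N=(m/\alpha)^{O(h)}$ samples $x_i$ from $p$. Couple them with independent samples $x_i'$ from $q$ so that each pair agrees with probability at least $\alpha$. Call $x_i$ an *inlier* if its pair agrees.

With probability at least $1-\alpha$, there are at least $2aN$ inliers, and every empirical degree-$2h$ moment of the $x'_i-\mu$ is within $m^{-2h}$ of its expectation. Assume this. Then for some $\Delta\ge1$ of order $\sqrt h$, the average of $|x_i'-\mu|_{\mathcal E}^{2h}$ is at most $(\Delta/2)^{2h}$ for every admissible $\mathcal E$. By Markov's inequality,
$$\#\{\text{inliers with }|x_i-\mu|_{\mathcal E}>\lambda\Delta\}\le ab_\lambda N/2 . \tag{10}$$

**The procedure.** Start with the multiset $S$ of all samples, and discard any $S$ with $|S|<aN$. For each power of two $\lambda\le m$, maximize
$$\Psi_\lambda(\mathcal E)=\frac1{N^2}\sum_{x,y\in S}\min\Big\{1,\Big(\frac{|x-y|_{\mathcal E}}{48\lambda^2\Delta}\Big)^{2h}\Big\}$$
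over admissible $\mathcal E$, to additive error $b_\lambda$. This is a semidefinite program of size $\mathrm{poly}(N,m^h)$. If no value found exceeds $2b_\lambda$, output the mean of $S$.

Otherwise, fix such a pair $(\lambda,\mathcal E)$ and split $S$ as follows, measuring distances with $|\cdot|_{\mathcal E}$.

1. Call a point of $S$ *heavy* if at least $aN$ points of $S$ lie within $2\lambda\Delta$ of it.
2. Choose a maximal set of heavy points at pairwise distances above $4\lambda\Delta$. There are at most $1/a$ of them.
3. For each chosen point, form the child consisting of the points of $S$ within $6\lambda\Delta$ of it.
4. Merge all children larger than $|S|/2$ into their union, and recurse on every child.

**Running time.** The merged children intersect pairwise, so every child has diameter at most $24\lambda\Delta$. Pairs within that distance contribute at most $(2\lambda)^{-2h}\le b_\lambda$ to $\Psi_\lambda$. Hence more than $b_\lambda N^2$ ordered pairs are farther apart. A child misses an endpoint of each such pair, so it omits at least $b_\lambda N/2$ points of $S$.

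The depth is therefore at most $2m^4/a^2$. At most one child has more than half the points of its parent, and a path passes to a smaller child at most $\log_2(1/a)+1$ times. Recording those steps bounds the size of the tree by $(m/\alpha)^{O(\log(1/\alpha))}$.

**Correctness.** At a split, let the *core* be the inliers in $S$ within $\lambda\Delta$ of $\mu$. We follow a path that always keeps the core.

Along this path, the quantities $b_\lambda N/2$, including the one for the current split, sum to at most $N$. By (10), at most $aN$ inliers have been excluded, so the core has at least $aN$ points. Every core point is thus heavy and lies within $4\lambda\Delta$ of a chosen point. The child of that chosen point contains the whole core, so the path continues.

The path ends at a set $S$ with at least $aN$ inliers, whose mean $\nu$ is output. Let $\mathcal E$ be evaluation at an arbitrary unit vector $w$. By (10), the set $S'$ of inliers in $S$ with $|\langle w,y-\mu\rangle|\le\Delta$ has at least $aN/2$ points.

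Since $\Psi_\lambda(\mathcal E)\le3b_\lambda$, at most a $6\lambda^{-4}$ fraction of the pairs $(x,y)\in S\times S'$ satisfy $|\langle w,x-y\rangle|\ge48\lambda^2\Delta$. For $\lambda>m$ there are no such pairs. Summing over powers of two shows that the average of $|\langle w,x-y\rangle|$ is $O(\Delta)$. Hence $|\langle w,\nu-\mu\rangle|=O(\Delta)$ for every unit $w$, as required. ∎

## Appendix C: The Square Is Necessary

We prove Theorem 1.4. Take $n=2\ell$, leaving one qubit maximally mixed if $n$ is odd. Divide the first $\ell$ qubits into $L$ nearly equal blocks. Let $q_i$ be the product distribution with field $\beta$ on block $i$ and field $-\beta$ elsewhere, and let $\bar q$ be the average of the $q_i$.

Every string has $\bar q$-probability $2^{-\Omega(n)}$. By Hoeffding's inequality, there is a partition $R_1,\dots,R_L$ of $\{\pm1\}^\ell$ with $q_i(R_i)=1-o(1)$.

Choose a uniformly random $r$-element set $T\subseteq[L]$ and a uniformly random function $h:\{\pm1\}^\ell\to\{\pm1\}^\ell$. The input $\rho$ is the diagonal state of a pair $(x,y)$ drawn as follows. Pick $i\in[L]$ uniformly and draw $x\sim q_i$. If $i\in T$, let $y$ be uniform, and otherwise let $y=h(x)$.

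Let $\sigma_T\in\mathcal C_r$ be the average over $i\in T$ of $q_i\otimes I/2^\ell$. Then $\rho\succeq\tau\sigma_T$, so $\mathsf{OPT}\ge\tau$.

Suppose the algorithm uses $N=2^{o(n)}$ copies, which we may regard as classical samples. With probability $1-o(1)$, no value of $x$ repeats. Sampling $h$ lazily, we can therefore couple the run, up to probability $o(1)$, with a run on samples from $\bar q\otimes I/2^\ell$. The output $\omega$ of that run is independent of $T$. Given the samples, it is also independent of the values of $h$ at unseen strings.

Measure $\rho$ and $\omega$ in the computational basis, and write $\omega(\cdot)$ for outcome probabilities. Subadditivity and Cauchy–Schwarz give
$$f(\rho,\omega)\le\sum_{i\in T}\sqrt{\frac{\omega(x\in R_i)}L}+\sum_x\sqrt{\bar q(x)\,\omega(x,h(x))}+o(1).$$
The first sum has expectation
$$\frac rL\sum_{i=1}^L\sqrt{\frac{\omega(x\in R_i)}L}\le\frac rL=\tau .$$
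In the second sum, the seen strings contribute at most $(N\max_x\bar q(x))^{1/2}=o(1)$. The unseen strings contribute at most $2^{-\ell/2}$ in expectation.

Thus $\mathbb Ef(\rho,\omega)\le\tau+o(1)$ on average over $(T,h)$, and hence for some fixed choice of $(T,h)$. ∎
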